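# Small Costs Survive a Long Horizon in Linear MDPs, Small Variances Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that no algorithm for time-homogeneous linear Markov decision processes (MDPs) has a regret bound that is horizon-free and scales with the square root of the total variance of the policies played. This answers an open question in the negative. With $d$ features and horizon $H$, every learner can be forced to incur regret $\Omega(d\sqrt{H\Sigma_K})$, where $\Sigma_K$ is the total variance over $K$ episodes. This holds even when $d$ is polylogarithmic in $H$, although the factor $\sqrt H$ is absent for tabular and linear mixture MDPs. We then show that *small-cost* bounds escape the obstruction. A polynomial-time variant of fitted Q-iteration has regret $\tilde O(d^3\sqrt{K\bar v^\star}+d^6)$, where $\bar v^\star$ is the optimal cost.

## 1 Introduction

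In episodic reinforcement learning (RL), one would like to learn faster on easy problems. A *small-cost*, or first-order, bound improves when the optimal cost is small. Ayoub et al. (2024) proved such a bound for fitted Q-iteration (FQI) with log-loss in batch RL, and asked when and how one can be obtained online with linear function approximation. Much recent work aims instead at *second-order* bounds, which scale with the variance of the total cost. A variable in $[0,1]$ has variance at most its mean, so second-order bounds imply small-cost bounds.

One would also like long episodes to come at no price. A bound is *horizon-free* if, with total costs normalized to $[0,1]$, it depends on the horizon only through logarithms. Bounds that are both second-order and horizon-free are known for tabular MDPs (Zhou et al., 2023), linear mixture MDPs (Zhao et al., 2023) and small classes of transition models (Wang et al., 2025). In each case the learner can afford to estimate the transition model.

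Linear MDPs are the basic setting in which it cannot. Here Zhang et al. (2024) proved a horizon-free worst-case bound, and Zhao et al. (2026, Appendix D) list a horizon-free variance-dependent bound as an open problem. We find that the two kinds of adaptivity separate in this setting.

Our contributions are the following. *(i)* Horizon-free second-order regret is impossible in linear MDPs, even with known costs, known optimal state values and unlimited computation. *(ii)* Horizon-free small-cost regret is possible, in polynomial time. *(iii)* The second result rests on a multiplicative stability property of optimal values that are monotone in the time remaining. Monotonicity is automatic without terminal costs, and we show that it cannot be dropped when they are present.

## 2 Preliminaries

A finite-horizon MDP has a finite state space $\mathcal S$, a finite action space $\mathcal A$, a transition kernel $P$, a running cost $c:\mathcal S\times\mathcal A\to[0,1]$, a terminal cost $c_0:\mathcal S\to[0,1]$ and an initial distribution. Neither $P$ nor $c$ depends on time. The state space may be arbitrarily large. We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$.

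We index time by the number of steps *left*. An episode is $S_H,A_H,\dots,S_1,A_1,S_0$, and its total cost is
$$Z=\sum_{m=1}^Hc(S_m,A_m)+c_0(S_0).$$
Policies may be randomized and history-dependent. Let $\bar v^\pi=\mathbb E_\pi Z$ and $\bar v^\star=\min_\pi\bar v^\pi$. The optimal values satisfy
$$v_0^\star=c_0,\qquad q_m^\star=c+Pv_{m-1}^\star,\qquad v_m^\star(s)=\min_aq_m^\star(s,a).$$
The *gap* of action $a$ at $(s,m)$ is $q_m^\star(s,a)-v_m^\star(s)$. The expected sum of the gaps in an episode equals $\bar v^\pi-\bar v^\star$.

## 3 Problem Definition: Horizon-Free RL in Linear MDPs

A learner follows policies $\pi_1,\dots,\pi_K$ in $K$ episodes and observes the states and costs. Its regret is $R_K=\sum_k(\bar v^{\pi_k}-\bar v^\star)$. It knows $c_0$ and a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$.

**Assumption 3.1 (Normalized costs).** Every possible trajectory of at most $H$ steps, from any state, has total cost at most one.

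**Assumption 3.2 (Linear MDP; Jin et al., 2020).** We have $\|\phi(s,a)\|\le1$. The function $c$, and $Pf$ for every $f$ with $\|f\|_\infty\le1$, are of the form $\phi^\top w$ with $\|w\|\le\sqrt d$.

**Assumption 3.3 (Monotonicity).** Either $v_1^\star\ge v_0^\star$ everywhere or $v_1^\star\le v_0^\star$ everywhere.

Assumption 3.3 always holds in the usual case $c_0=0$. It also covers goal-oriented tasks in which the only cost is a final penalty for being outside an absorbing goal set, or inside an absorbing failure set.

Second-order bounds measure a policy either by the variance of its total cost or by the accumulated conditional variances of $v^\star$. We add the two, so that a lower bound applies to each:
$$\sigma^2(\pi)=\operatorname{Var}_\pi(Z)+\mathbb E_\pi\sum_{m=1}^H\operatorname{Var}\big(v^\star_{m-1}(S_{m-1})\,\big|\,S_m,A_m\big),\qquad \Sigma_K=\sum_{k=1}^K\sigma^2(\pi_k).$$

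**Research question.** Up to factors polynomial in $d$ and $\log(KH)$, can the regret be bounded by $\sqrt{\Sigma_K}+1$? Can it be bounded by $\sqrt{K\bar v^\star}+1$?

**Additional notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. The symbols $\lesssim$, $\gtrsim$ and $O$ hide absolute constants, and $\tilde O$ also hides logarithms. For a confidence level $\delta\in(0,1)$, let $\iota=\lceil\log(4dKH/\delta)\rceil$ and $D=d^2\iota^2$. Let $J=\lfloor\log_2H\rfloor$, and let $2^{\nu(m)}$ be the largest power of two dividing $m$.

## 4 FQI-Lewis: Fitted Q-Iteration with Lewis weights

The algorithm groups the values of $m$ into blocks and shares data within each block. Set $m_0=0$ and
$$L_j=\max\{1,\lfloor m_{j-1}/(2d\iota)\rfloor\},\qquad m_j=m_{j-1}+L_j,\qquad I_j=(m_{j-1},m_j]\cap[H].$$
Then $L_j\le L_{j+1}\le2L_j$. Since $L_j\ge m_{j-1}/(4d\iota)$, there are $O(d\iota^2)$ nonempty blocks. For $m\in I_j$ let $\ell_m=1/L_j$.

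Fix a block. List the transitions $(s_t,a_t,c_t,s_t')$, $t\in[n]$, observed so far in that block in chronological order, and let $\phi_t=\phi(s_t,a_t)$. These vectors are nonzero because $P1=1$. Define
$$\Lambda_1=I,\qquad u_t=\|\phi_t\|_{\Lambda_t^{-1}},\qquad \Lambda_{t+1}=\Lambda_t+\phi_t\phi_t^\top/u_t.\tag{1}$$
The $u_t$ are online $\ell_1$ Lewis weights. With $\Lambda=\Lambda_{n+1}$, the block's fit to a function $f$ minimizes a ridge-regularized squared loss with weights $1/u_t$:
$$\hat w(f)=\Lambda^{-1}\sum_{t\le n}\frac{\phi_t}{u_t}\big(c_t+f(s_t')\big).$$
Its error depends on the *sum* of the noise variances, so no individual variance has to be estimated.

> **Algorithm 1: FQI-Lewis.** Input: a constant $\kappa\ge2$. In episode $k=1,\dots,K$:
>
> 1. Let $C_k$ be the total cost of the earlier episodes, and $\beta_k=\kappa\sqrt{D(C_k+D)}$.
> 2. Set $V_0=c_0$ and $Q_0=0$. For $m=1,\dots,H$, use $\Lambda$ and $\hat w$ from the block containing $m$ to define
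> $$b_m=\beta_k\|\phi\|_{\Lambda^{-1}},\qquad G_m=\phi^\top\hat w(V_{m-1})-\big(2J-2\nu(m)+1\big)b_m,$$
> $$Q_m=\max\{0,\;Q_{m-1}-\ell_m,\;G_m\},\qquad V_m(s)=\min\{1,\min_aQ_m(s,a)\}.$$
> 3. With $m$ steps left, take an action minimizing $Q_m(S_m,\cdot)$. After the episode, add each transition to its block.

The term $Q_{m-1}-\ell_m$ prevents the iterates from falling quickly, which keeps their variance small. The multiplier involving $\nu(m)$ makes all but $O(\log H)$ terms of the running maximum redundant. The iterates are evaluated only at observed states, so the number of arithmetic operations is polynomial in $d,H,K$ and $|\mathcal A|$.

## 5 Theoretical Results

Our main result is the following lower bound.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $H\ge4$, $d\ge C\log^3H$ and $K\ge d^2H^2$. There is a finite family of MDPs satisfying Assumptions 3.1–3.3, with $c_0=0$ and $0\le c\le1/H$, that share their initial state, features, costs and optimal state values, such that:*

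*(a) in every member, every policy satisfies $\sigma^2(\pi)\lesssim H^{-3}+(\bar v^\pi-\bar v^\star)/H$;*

*(b) for every learner and every $k\le K$, the average of $\mathbb E[\bar v^{\pi_k}-\bar v^\star]$ over the family is $\gtrsim d/(H\sqrt K)$.*

*Consequently, for every learner there is a member on which*
$$\mathbb E R_K\gtrsim d\sqrt{H\,\mathbb E\Sigma_K}.$$
*There is also a family satisfying Assumptions 3.1 and 3.2, with only a terminal cost, for which the bounds in (a) and (b) are $H^{-1}+\bar v^\pi-\bar v^\star$ and $d/\sqrt K$.*

The rewards $1/H-c$ give the same lower bound in the reward setting of Zhang et al. (2024). Part (b) applies to the last policy alone. It therefore also constrains pure exploration, and batch learning from any fixed behavior policy.

For a concrete case, take $K=H^3$ and $d=\lceil C\log^3H\rceil$ with $H$ large. A learner with regret at most $H$ has $\mathbb E\Sigma_K=O(1)$, so a horizon-free second-order bound would promise polylogarithmic regret. The regret is in fact $\Omega(K^{1/6})$. Slower forms of adaptation are excluded as well.

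**Corollary 5.2.** *Let $\alpha\in(1/3,1/2]$. No learner guarantees*
$$\mathbb ER_K\le\operatorname{poly}(d,\log KH)\,K^{1/2-\alpha}(\mathbb E\Sigma_K)^\alpha+\operatorname{poly}(d,H,\log K)$$
*under Assumptions 3.1–3.3. Under Assumptions 3.1 and 3.2 alone, this is impossible for every $\alpha\in(0,1/2]$.*

High-probability guarantees of this form are ruled out too, by taking $\delta=1/K$ and using Jensen's inequality. Small costs behave differently.

**Theorem 5.3.** *Under Assumptions 3.1–3.3, FQI-Lewis with a sufficiently large absolute constant $\kappa$ satisfies, with probability at least $1-\delta$,*
$$R_K\lesssim d^3\iota^5\sqrt{K\bar v^\star}+d^6\iota^{10}.$$

In particular, if some policy always reaches an absorbing goal in time, the regret is polylogarithmic in both $K$ and $H$. This conclusion needs monotonicity.

**Proposition 5.4.** *Let $H\ge4$, $d\ge C\log^3H$ and $K\ge d^2H^3$. For every learner there is an MDP satisfying Assumptions 3.1 and 3.2 with $\bar v^\star\le H^{-2}$ and $\mathbb ER_K\gtrsim d\sqrt{K/H}\ge d\sqrt{HK\bar v^\star}$.*

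### 5.1 Proof Sketch

The full proofs are in Appendices B and C.

**Step 1: Rare events that mask one another.** A Hamming distance matrix on $H$ short codewords has low rank, a zero diagonal and large entries elsewhere. We use one as a transition matrix, so that action $x$ makes outcome $x$ about $H$ times rarer than the other outcomes. A separate unknown parameter perturbs the probability of each outcome. One sample from action $x$ then says as much about parameter $x$ as $H$ samples from other actions. Pooling all the data gains only a constant factor.

**Step 2: A small clock.** We need outcome $m$ to matter only when $m$ steps are left, although the MDP does not depend on time. Deterministic cycles of prime lengths achieve this with $O(\log^3H)$ states. Each step becomes a separate low-variance linear bandit, and Assouad's method gives Theorem 5.1.

**Step 3: Multiplicative stability.** The construction makes a variance small at one time and much larger at the next. Monotone optimal values cannot behave in this way. A volume argument shows that $v_m^\star+1/K$ changes by a factor of at most $e^{d\iota/m}$ in one step. Small costs at one time therefore imply small costs throughout a block. This bounds the variance in every regression by the cost incurred so far, and gives Theorem 5.3.

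## 6 Related Works

**First- and second-order bounds in RL.** Foster and Krishnamurthy (2021) obtained small-cost bounds from log-loss in contextual bandits, and Ayoub et al. (2024) did so in batch RL. Bakhtiari et al. (2025) give an online bound under Bellman completeness. Wagenmaker et al. (2022) give small-reward bounds for linear MDPs. Second-order bounds were obtained through distributional RL by Wang et al. (2024), and Zhao et al. (2026) study them in time-inhomogeneous linear MDPs. These RL results are not horizon-free.

**Horizon-free RL.** The question goes back to Jiang and Agarwal (2018). In tabular MDPs even the logarithmic dependence on $H$ can be removed (Zhang et al., 2022; Zhou et al., 2026). For linear mixture MDPs, Zhao et al. (2023) obtain a horizon-free leading term equal to $d$ times the square root of the accumulated conditional variances. Theorem 5.1 shows that linear MDPs require a further $\sqrt H$.

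The closest work to Theorem 5.3 is that of Zhang et al. (2024), whose algorithm has regret $\tilde O(d^{5.5}\sqrt K+d^{6.5})$ and is not computationally efficient. They bound the additive variation of the optimal values over time and split the horizon into segments. Lemma A.1 and our blocks are multiplicative refinements of those ideas. Related comparisons between horizons appear in the tabular analysis of Zhang et al. (2022).

**Techniques.** Weighting by inverse uncertainty was used by He et al. (2022) and Zhou and Gu (2022). Online Lewis weights were studied by Woodruff and Yasuda (2023). Lemma A.2 uses the argument of Pinelis (1994) and is close in spirit to the concentration inequality of Zhao et al. (2023). Monotone value estimates appear in He et al. (2023), and our pruning follows the logarithmic method of Bentley and Saxe (1980). Encoding time by prime cycles is a classical device (Stockmeyer and Meyer, 1973).

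## 7 Conclusions

In linear MDPs, a horizon-free learner can adapt to a small optimal cost at the usual rate, but cannot do so for a small variance. Small-cost bounds are thus available in a setting where the second-order bounds that usually subsume them are false.

Several questions remain. We have not determined which exponents $\alpha\in(0,1/3]$ are attainable in Corollary 5.2. Our lower bound concerns the variance of the policies played, and does not exclude bounds in terms of the largest variance over all policies. We also have not optimized the powers of $d$ in Theorem 5.3.

## A Preliminary results

### A.1 Multiplicative stability of the optimal values

**Lemma A.1.** *Under Assumptions 3.1–3.3, let $g_m=q_m^\star+1/K$ and $\tau_m=\|\log g_{m+1}-\log g_m\|_\infty$. Then $\tau_m\le d\iota/m$ for $1\le m<H$.*

*Proof.* We have $g_{m+1}=c+P\min_ag_m$ with $c\ge0$. This update preserves any inequality $g\le e^\tau g'$ with $\tau\ge0$, so $\tau_m$ is nonincreasing. It suffices to show that $\sum_m\tau_m\le d\log(1+K)$.

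Let $\mathcal L$ be the space of functions $\phi^\top w$. It has dimension at most $d$ and contains the constants, because $P1=1$. Hence every $g_m$ lies in $\mathcal L$. For positive $g\in\mathcal L$, let $B(g)=\{f\in\mathcal L:|f|\le g\}$, a convex body in $\mathcal L$.

Suppose $g\le g'$ are positive members of $\mathcal L$, and let $x$ maximize $g'/g$. The linear map
$$f\mapsto f+\frac{f(x)}{g(x)}(g'-g)$$
sends $B(g)$ into $B(g')$ and has determinant $g'(x)/g(x)$. Therefore
$$\|\log g'-\log g\|_\infty\le\log\operatorname{vol}B(g')-\log\operatorname{vol}B(g).$$
By Assumption 3.3 and monotonicity of the Bellman operator, $(g_m)$ is monotone in $m$, so these bounds telescope. Since $1/K\le g_m\le1+1/K$, the ratio of any two of the volumes is at most $(1+K)^d$. ∎

We use two consequences. If $L_j>1$, then $\tau_i\le1/(2L_j)$ for $i\ge m_{j-1}$. Minimizing over actions preserves multiplicative bounds, so
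$$v_m^\star\le2(v_{m'}^\star+1/K)\qquad\text{for }m,m'\in I_j\cup\{m_{j-1}\}\text{ when }L_j>1.\tag{2}$$
Also,
$$\|q_m^\star-q_{m-1}^\star\|_\infty\le\ell_m\qquad\text{for }2\le m\le H.\tag{3}$$
This is trivial when $\ell_m=1$. Otherwise the left side is at most $2\tau_{m-1}\le\ell_m$.

### A.2 Concentration for the reweighted estimator

Let $\epsilon_t$ be martingale differences with $|\epsilon_t|\le1$, and let $W_n$ be the sum of their first $n$ conditional variances. Freedman's inequality states that for fixed $\eta\in(0,1]$, with probability at least $1-\delta$,
$$\sum_{t\le n}\epsilon_t\le\eta W_n+\log(1/\delta)/\eta\qquad\text{for all }n.\tag{4}$$
Taking $\eta=1/2$ gives a useful special case. For adapted variables in $[0,1]$, their sum and the sum of their conditional means are each at most twice the other, plus $O(\log(2/\delta))$.

**Lemma A.2.** *Let $\phi_t$ be predictable with $0<\|\phi_t\|\le1$, and define $u_t,\Lambda_t$ by (1). Then*
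$$\sum_{t\le n}u_t\le2\log\det\Lambda_{n+1}\le4d\log(n+1).$$
*Moreover, for fixed $\eta\in(0,1]$, with probability at least $1-\delta$, for all $n$,*
$$X_n:=\Big\|\sum_{t\le n}\frac{\phi_t}{u_t}\epsilon_t\Big\|_{\Lambda_{n+1}^{-1}}\le\eta W_n+\frac{\log(2/\delta)}\eta.$$

*Proof.* We have $\det\Lambda_{t+1}=(1+u_t)\det\Lambda_t$ and $u_t\le1$, which gives the first inequality. Since $u_t\ge\|\phi_t\|/\|\Lambda_t\|^{1/2}$, we have $\|\Lambda_{t+1}\|\le\|\Lambda_t\|+\|\Lambda_t\|^{1/2}$. Thus $\|\Lambda_t\|\le t^2$, which gives the second.

Condition on the history before $\epsilon_n$. Let $x=\sum_{t<n}\phi_t\epsilon_t/u_t$, and define
$$h(y)=\|x+y\phi_n/u_n\|_{\Lambda_n^{-1}},\qquad g(y)=\cosh(\eta h(y)).$$
The vector $\phi_n/u_n$ has unit length in this norm. So $(h')^2+hh''=1$ and $h''\ge0$ wherever $h>0$. The function $g$ is smooth, and $\sinh z\le z\cosh z$ for $z\ge0$ gives
$$g''(y)\le\eta^2g(y)\le\eta^2e^{\eta|y|}g(0).$$
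Integrating twice yields $g(y)\le g(0)(1+\eta^2y^2)+g'(0)y$ for $|y|\le1$.

Now $h(0)=X_{n-1}$ and $X_n\le h(\epsilon_n)$. Hence $\cosh(\eta X_n)e^{-\eta^2W_n}$ is a supermartingale starting at one. Ville's inequality completes the proof. ∎

## B Proof of Theorem 5.1

We define the family, state three propositions and deduce the theorem. The propositions are proved afterwards.

**The code.** Let $r=2\lceil\log_2(H+1)\rceil$, let $p_1,\dots,p_r$ be the first $r$ primes, and let $N=\sum_ip_i=O(\log^3H)$. Choose $C$ so that $d\ge12N+6$, and set $n=d-6N-1\ge d/2$. Define
$$\varrho(x,z)=\frac1r\,\#\{i:x\not\equiv z\pmod{p_i}\}.$$
A positive integer at most $H+1$ has at most $r/2$ distinct prime divisors. Hence $\varrho(x,z)\ge1/2$ for distinct $x,z\in\{0,\dots,H+1\}$.

The family is indexed by $\theta=(\theta_1,\dots,\theta_H)$ with $\theta_z\in\{\pm1\}^n$. For $x,z\in[H]$ and $\xi\in\{\pm1\}^n$, let
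$$\omega_\theta(z\mid x,\xi)=\frac1{16H}\left(\varrho(x,z)+\frac{1+\varepsilon\langle\xi,\theta_z\rangle/n}{H}\right),\qquad\varepsilon=\frac{nH}{4\sqrt K}\le\frac14.$$
With $\lambda=1/(8H)$, we have $0<\omega_\theta\le\lambda$.

**The dynamics.** There are *offer states* $o_0,\dots,o_H$, and episodes start at $o_0$. There are also $4N$ *clock states* $(i,j,t,e)$, where $i\in[r]$, $j\in\mathbb Z_{p_i}$, $t\in\{0,1\}$ and $e\in\{\text{new},\text{old}\}$. Under every action, $(i,j,t,e)$ moves to $(i,j-1,t,\text{old})$.

An offer state has two kinds of action. In both, $i$ is drawn uniformly from $[r]$.

- *Accepting* at $o_z$ leads to $(i,z-2,1,\text{new})$.
- The *probe* $(x,\xi)$ leads to $o_z$ with probability $\omega_\theta(z\mid x,\xi)$, for each $z\in[H]$. With probability $\lambda$ it *exits* to $(i,x-1,0,\text{new})$. The remaining probability, which is at least $3/4$, goes to $o_0$.

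**The costs.** Define a *score* $Y(s)$. It is zero at offer states and new clock states. At an old clock state it is $-t$ if $j=0$, and $3$ otherwise. The score of the next state $s'$ is determined by $(s,a)$, so we may set
$$c(s,a)=\frac{4+Y(s')-Y(s)}{8H}\in[0,1/H],\qquad c_0=0.$$
Then $Z=1/2+Y(S_0)/(8H)$ on every trajectory. The second family has the same dynamics, with $c=0$ and $c_0=(1+Y)/4$.

Both problems amount to minimizing $\mathbb EY(S_0)$. Let $y_m$ be the optimal values for this objective, and let $\Gamma(\pi)=\mathbb E_\pi Y(S_0)-y_H(o_0)$. Let $\sigma_Y^2(\pi)$ be $\sigma^2(\pi)$ with $Y(S_0)$ and $y_m$ in place of $Z$ and $v_m^\star$.

**Proposition B.1.** *Both families satisfy Assumption 3.2, with features that do not depend on $\theta$.*

**Proposition B.2.** *The functions $y_m$ do not depend on $\theta$, and every policy satisfies $\sigma_Y^2(\pi)\lesssim1/H+\Gamma(\pi)$.*

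**Proposition B.3.** *For every learner and every $k\le K$, the average of $\mathbb E\Gamma(\pi_k)$ over $\theta$ is at least $n/(2048\sqrt K)$.*

*Proof of Theorem 5.1.* Assumption 3.1 holds in both families, and Assumption 3.3 holds in the first because $c_0=0$. In the first family, $v_m^\star=(4m+y_m-Y)/(8H)$. Since the next score is determined by the state and action,
$$\bar v^\pi-\bar v^\star=\frac{\Gamma(\pi)}{8H},\qquad\sigma^2(\pi)=\frac{\sigma_Y^2(\pi)}{(8H)^2}.$$
In the second family these identities hold with $4$ in place of $8H$. Parts (a) and (b) now follow from the propositions.

Summing (b) over $k$ gives a member of the first family with $R:=\mathbb ER_K\gtrsim d\sqrt K/H\ge d^2$. By (a),
$$d^2H\,\mathbb E\Sigma_K\lesssim d^2K/H^2+d^2R\lesssim R^2.\qquad∎$$

*Proof of Corollary 5.2.* Suppose the guarantee holds. Take $d=\lceil C\log^3H\rceil$ and $K=H^a$, where the constant integer $a\ge6$ makes the additive term $o(\sqrt K/H)$ as $H\to\infty$. By (a), $\Sigma_K\lesssim K$, so the guarantee gives $\mathbb ER_K=\tilde O(\sqrt K)$.

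Using (a) again gives $\mathbb E\Sigma_K\lesssim K/H^3$ for large $H$. The guarantee then yields
$$\mathbb ER_K\le\tilde O(\sqrt KH^{-3\alpha})+o(\sqrt K/H),$$
which contradicts (b) when $\alpha>1/3$. In the second family the same steps give $\mathbb E\Sigma_K\lesssim K/H$, and hence $\mathbb ER_K=o(\sqrt K)$ for any $\alpha>0$. This again contradicts (b). ∎

### B.1 Linearity: Proof of Proposition B.1

Let $\chi(x)\in\mathbb R^N$ be the unit vector with entries $r^{-1/2}\mathbb 1\{x\equiv j\pmod{p_i}\}$, indexed by $(i,j)$. We use three orthogonal groups of coordinates:

- the probe $(x,\xi)$ has feature $3^{-1/2}(1,\chi(x),\xi/\sqrt n)$;
- accepting at $o_z$ has feature $\chi(z)$;
- each clock state has its own standard basis vector.

The total dimension is $(1+N+n)+N+4N=d$.

Let $\|f\|_\infty\le1$. For a probe, write $Pf=f(o_0)+P(f-f(o_0))$ and expand $\omega_\theta$. This gives
$$Pf=\alpha_0+\frac1r\sum_{i=1}^r\alpha_{i,\,x\bmod p_i}+\frac1n\sum_{l=1}^n\alpha'_l\xi_l,$$
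with $|\alpha_0|\le1+\frac1{8H}$, $|\alpha_{i,j}|\le\frac18+2\lambda$ and $|\alpha_l'|\le\frac1{8H}$. The corresponding weight vector is $\sqrt3\,(\alpha_0,(\alpha_{i,j})/\sqrt r,\alpha'/\sqrt n)$, whose squared norm is at most $4+N$.

In the other two groups every weight has magnitude at most one. The total squared norm is therefore at most $4+6N\le d$. The running cost is constant on probes and acceptances and is at most $1/H$, so it has a representation with the same bound. ∎

### B.2 Gaps control the variance: Proof of Proposition B.2

We first compute the gaps for the score objective. With one step left, every action at an offer state gives final score zero.

With $m\ge2$ steps left, accepting at $o_z$ ends at clock position $z-m-1$. Its expected score is $4\varrho(z,m+1)-1$. Call the offer *ripe* if $m\ge2$ and $z=m+1$. Accepting a ripe offer gives $-1$, the lowest possible score. Call any other acceptance with $m\ge2$ *wrong*. Its expected score is at least $1$. Similarly, an exit from a probe with $m\ge2$ steps left has expected score $3\varrho(x,m)$.

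The law of a probe does not depend on the current offer, and always probing with $x=m$ gives score zero. So all offers that are not ripe share one value $-h_m\le0$, and $h_0=h_1=h_2=0$. For $m\ge3$, the offer $o_m$ is ripe at the next step. The action value of the probe $(x,\xi)$ is then
$$3\lambda\varrho(x,m)-(1-\lambda)h_{m-1}-(1-h_{m-1})\,\omega_\theta(m\mid x,\xi).$$
The net coefficient of $\varrho(x,m)$ is at least $5\lambda/2$, so $(m,\theta_m)$ is an optimal probe. It follows that $h_m$ does not depend on $\theta$, and neither does $y_m$. Also $h_m\le h_{m-1}+1/(8H^2)$, so $h_m\le1/(8H)$. We obtain three facts:

- **(G1)** A wrong acceptance has gap at least $1$.
- **(G2)** A probe with $m\ge2$ and $x\ne m$ has gap at least $\lambda$.
- **(G3)** A probe with $m\ge3$ has gap at least $\frac\gamma n\#\{l:\xi_l\ne\theta_{m,l}\}$, where $\gamma=\varepsilon/(16H^2)$.

The final score is nonzero only after a wrong acceptance, an exit from a probe with $m\ge2$ and $x\ne m$, or the draw of a ripe offer. A probe with $x\ne m$ causes one of the last two events with probability at most $2\lambda$. A probe with $x=m$ does so with probability at most $1/(8H^2)$. By (G1) and (G2),
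$$\mathbb E_\pi Y(S_0)^2\le9\,\mathbb P_\pi\big(Y(S_0)\ne0\big)\le18\,\Gamma(\pi)+\frac9{8H}.$$
This bounds the first term of $\sigma_Y^2(\pi)$.

For the second term, let $\Delta_m$ be the gap of the action taken with $m$ steps left, and let $\Delta=\sum_m\Delta_m$. Then
$$Y(S_0)+h_H-\Delta=\sum_{m=1}^H\big(y_{m-1}(S_{m-1})-Py_{m-1}(S_m,A_m)\big).$$
The summands are martingale differences, so the second moment of this sum is the term we want. Scores lie in $[-1,3]$, so the expected sum of the remaining gaps is at most $4$ given any history. Hence
$$\mathbb E_\pi\Delta^2\le2\,\mathbb E_\pi\sum_m\Delta_m\sum_{m'\le m}\Delta_{m'}\le8\,\Gamma(\pi).$$
The second term is thus at most $3\big(\mathbb E_\pi Y(S_0)^2+h_H^2+8\Gamma(\pi)\big)\lesssim1/H+\Gamma(\pi)$. ∎

### B.3 Masking: Proof of Proposition B.3

Let $\mathbb P_\theta$ be the law of the whole interaction, and let $\theta^{z,l}$ be $\theta$ with the sign $\theta_{z,l}$ flipped.

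**Lemma B.4.** *Let $0<\varepsilon\le1/4$, and suppose at most $T$ probes are made. For every $\theta$ and $l$,*
$$\sum_{z=1}^H\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta^{z,l}})\le\frac\varepsilon n\sqrt{T/H}.$$

*Proof.* The flip affects only probes, where it moves mass $\zeta=\varepsilon/(8H^2n)$ between $o_z$ and $o_0$. Under a probe $(x,\xi)$, the probability of $o_z$ is at least $1/(32H^2)$ if $z=x$, and at least $1/(32H)$ otherwise.

Relative entropy is at most the $\chi^2$ divergence. So the relative entropies of one probe, summed over $z$, are at most
$$\zeta^2\big(32H^2+H\cdot32H+2H\big)\le\frac{2\varepsilon^2}{H^2n^2}.$$
This holds for every probe. By the chain rule,
$$\sum_z\operatorname{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{z,l}})\le\frac{2T\varepsilon^2}{H^2n^2}.$$
Pinsker's inequality and Cauchy–Schwarz finish the proof. ∎

*Proof of Proposition B.3.* With $T=KH$, the bound in Lemma B.4 equals $H/4$.

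Fix $k$. For $m\ge3$, let $E_m$ be the event that the learner probes with $m$ steps left in episode $k$, and let $\xi_m$ be the sign vector used. The event can fail only through an exit, the draw of a ripe offer, or a wrong acceptance. The first two have probability at most $H\lambda=1/8$ each. By (G1),
$$\mathbb P_\theta(E_m)\ge3/4-\mathbb E_\theta\Gamma(\pi_k).$$
For $\theta'=\theta^{m,l}$ we have
$$\mathbb P_\theta(E_m,\,\xi_{m,l}\ne\theta_{m,l})+\mathbb P_{\theta'}(E_m,\,\xi_{m,l}\ne\theta'_{m,l})\ge\mathbb P_\theta(E_m)-\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'}).$$
The two terms on the left have the same average over $\theta$. Let $\bar\Gamma$ be the average of $\mathbb E_\theta\Gamma(\pi_k)$. Summing over $m$ and $l$ and using (G3),
$$\bar\Gamma\ge\frac\gamma2\Big((H-2)\big(\tfrac34-\bar\Gamma\big)-\frac H4\Big)\ge\frac{\gamma H}{16}-\bar\Gamma,$$
where we used $H\ge4$ and $\gamma H\le2$. Thus $\bar\Gamma\ge\gamma H/32=n/(2048\sqrt K)$. ∎

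### B.4 Terminal costs: Proof of Proposition 5.4

Keep the code and $\omega_\theta$, now with $\varepsilon=nH^{3/2}/(4\sqrt K)\le1/4$. The dynamics are as follows.

- The episode starts in a waiting state, which moves to a ready state with probability $1/H$ at each step.
- At the ready state, the probe $(x,\xi)$ leads to $o_z$ with probability $\omega_\theta(z\mid x,\xi)$, and otherwise to $o_0$, which is now absorbing.
- At $o_z$ with $z\ge1$, the learner *chooses* $i$ and moves to the clock state $(i,z-2)$. Clocks count down as before.

The only cost is a terminal cost of one at clock position zero. Give probes the same features as before. Use standard basis vectors for the waiting state, $o_0$, the clock states and the choices $(i,z\bmod p_i)$, and pad with zeros to dimension $d$. Assumption 3.2 follows as in Appendix B.1.

After a probe with $m\ge2$ steps left, the clock ends at position $z-m$. The cost is therefore unavoidable exactly when $z=m$, and the probe has action value $\omega_\theta(m\mid x,\xi)$. Hence $\bar v^\star\le1/(16H^2)$, and the gap of the probe is at least
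$$\frac{\varepsilon}{8H^2n}\,\#\{l:\xi_l=\theta_{m,l}\}.$$

There are at most $K$ probes, so the bound in Lemma B.4 is again $H/4$. The learner becomes ready with $m$ steps left with probability at least $1/(4H)$ for each $m\in\{2,\dots,H-1\}$, independently of $\theta$ and of earlier episodes. Given this event, $\xi$ is a randomized function of the earlier episodes. Pairing $\theta$ with $\theta^{m,l}$ as above shows that the average suboptimality of each episode is at least
$$\frac{\varepsilon}{8H^2}\cdot\frac1{4H}\cdot\frac{H-2-H/4}{2}\ge\frac\varepsilon{256H^2}.$$
Summing over episodes gives $\mathbb ER_K\gtrsim d\sqrt{K/H}$ for some $\theta$. ∎

## C Proof of Theorem 5.3

Call iteration $m$ of an episode *accurate* if, at all state-action pairs,
$$\big|\phi^\top\hat w(V_{m-1})-(c+PV_{m-1})\big|\le b_m.$$
The theorem follows from two propositions.

**Proposition C.1.** *If iterations $1,\dots,m$ of an episode are accurate, then:*

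*(a) $Q_m\le q_m^\star$;*

*(b) $Q_m\ge c+PV_{m-1}-(2J+2)b_m$;*

*(c) $V_m(s)\le c(s,a)+PV_m(s,a)+2\ell_m$ for all $(s,a)$;*

*(d) $Q_m$ is the maximum of zero and at most $2J+2$ of the functions $F_i=G_i-\sum_{i<i'\le m}\ell_{i'}$, $i\in[m]$.*

**Proposition C.2.** *If $\kappa$ is a sufficiently large absolute constant, then with probability at least $1-\delta/2$ all iterations of all episodes are accurate.*

*Proof of Theorem 5.3.* Consider an episode $k$ whose iterations are all accurate. This property is determined before the episode starts. Let
$$e_m=(2J+2)b_m(S_m,A_m),\qquad U_k=\min\Big\{1,\sum_me_m\Big\}.$$
Let $v_m^{\pi_k}$ be the value of $\pi_k$ with $m$ steps left, and let $\psi_m=v_m^{\pi_k}-V_m$. Then $\psi_m\le1$ and $\psi_0=0$. By Proposition C.1(a), $V_m(S_m)=Q_m(S_m,A_m)$. Part (b) then gives
$$\psi_m(S_m)\le e_m+P\psi_{m-1}(S_m,A_m).$$
Unroll this inequality. Stop at the first state $S_m$, if any, where $e_H+\dots+e_m>1$, and bound $\psi_m$ by one there. Since $V_H\le v_H^\star$, this yields
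$$\bar v^{\pi_k}-\bar v^\star\le2\,\mathbb E[U_k\mid\text{earlier episodes}].$$
By Proposition C.2 and the special case of (4), with probability at least $1-\delta$,
$$R_K\lesssim\sum_kU_k+\iota,\qquad C_K\lesssim K\bar v^\star+R_K+\iota.\tag{5}$$

Fix a block $I_j$, and let $\Lambda^{(k)}$ be its matrix at the start of episode $k$. By Lemma A.2, the determinant more than doubles in only $O(d\iota)$ episodes. In any other episode every intermediate matrix is at most $2\Lambda^{(k)}$, so $\|\phi_t\|_{(\Lambda^{(k)})^{-1}}\le\sqrt2\,u_t$. Using Lemma A.2 again,
$$\sum_k\min\Big\{1,\sum_{m\in I_j}\|\phi(S_{k,m},A_{k,m})\|_{(\Lambda^{(k)})^{-1}}\Big\}\lesssim d\iota,$$
where the first subscript denotes the episode. There are $O(d\iota^2)$ blocks, $J\lesssim\iota$ and $1\le\beta_k\le\beta_K$. Hence $\sum_kU_k\lesssim d^2\iota^4\beta_K$. Combining this with (5),
$$R_K\lesssim d^3\iota^5\sqrt{K\bar v^\star+R_K+D}.$$
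Solving for $R_K$ proves the theorem. ∎

### C.1 Regularity of the iterates: Proof of Proposition C.1

Accuracy gives, for $i\le m$,
$$c+PV_{i-1}-\big(2J-2\nu(i)+2\big)b_i\le G_i\le c+PV_{i-1}-\big(2J-2\nu(i)\big)b_i.\tag{6}$$
The left inequality proves (b). Part (a) follows by induction from the right inequality and (3). In particular, $G_i\le1$.

By construction $V_i\ge V_{i-1}-\ell_i$. For $i=1$ this holds because $\ell_1=1$. Unrolling the recursion gives $Q_m=\max\{0,F_1,\dots,F_m\}$, and
$$F_i\le c+PV_{i-1}-\sum_{i<i'\le m}\ell_{i'}\le c+PV_m+\ell_i.$$
If a whole block lies strictly between the blocks of $i$ and $m$, then $F_i\le0$, because the $\ell_{i'}$ of that block sum to one. For all other $i$ we have $\ell_i\le2\ell_m$. This proves (c), and leaves only two blocks to consider in (d).

Suppose $i'=i+2^{\nu(i)}$ is at most $m$ and lies in the block of $i$. Then $b_{i'}=b_i$, $\nu(i')\ge\nu(i)+1$ and $V_{i-1}\le V_{i'-1}+(i'-i)\ell_i$. By (6),
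$$G_i\le G_{i'}+(i'-i)\ell_i.$$
Thus $F_i\le F_{i'}$, and $F_i$ may be discarded.

Let $\bar m$ be the largest index in the block that is at most $m$. A surviving index $i$ is a multiple of $2^{\nu(i)}$ in $(\bar m-2^{\nu(i)},\bar m]$, so it is determined by $\nu(i)$. Each of the two blocks therefore keeps at most $J+1$ indices. ∎

### C.2 Bounding the variance by the cost: Proof of Proposition C.2

**A function class.** Let $\mathcal V$ consist of $c_0$ and all functions
$$s\mapsto\min\Big\{1,\ \min_a\max\Big\{0,\ \max_{i\le2J+2}\big(\phi(s,a)^\top w_i-\|\phi(s,a)\|_{M_i}-z_i\big)\Big\}\Big\}$$
with $\|w_i\|\le2KH$, $0\preceq M_i\preceq\kappa^2D(K+D)I$ and $0\le z_i\le H$. The fitted vectors obey this norm bound because $\Lambda\succeq I$ and $\|\phi_t/u_t\|_{\Lambda^{-1}}\le1$.

Changing the parameters changes the function by at most
$$\max_i\big(\|w_i-w_i'\|+\|M_i-M_i'\|^{1/2}+|z_i-z_i'|\big).$$
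There are $O(d^2\iota)$ parameters. So $\mathcal V$ has a $1/(KH)$-cover in the supremum norm whose logarithmic size is $O(\bar D)$, where $\bar D=D\log\kappa$.

**The good event.** For the data of one block before episode $k$, let
$$W(f)=\sum_t\big(Pf^2-(Pf)^2\big)(s_t,a_t).$$
With probability at least $1-\delta/2$, the following hold for all blocks, all $k\le K$, all $f\in\mathcal V$ and all $0\le m\le H$:
$$\big|\phi^\top\hat w(f)-c-Pf\big|\lesssim\Big(\sqrt{\bar DW(f)}+\bar D\Big)\|\phi\|_{\Lambda^{-1}},\tag{7}$$
$$\sum_t\big(Pf^2(s_t,a_t)-f(s_t')^2\big)\le\tfrac12W(f)+O(\bar D),\tag{8}$$
$$\sum_{k'<k}v_m^\star(S_{k',m})\le2C_k+O(\iota).\tag{9}$$

For (7), write $c+Pf=\phi^\top w$ with $\|w\|\le2\sqrt d$, and let $\epsilon_t=f(s_t')-Pf(s_t,a_t)$. Then
$$\hat w(f)-w=\Lambda^{-1}\Big(\sum_t\phi_t\epsilon_t/u_t-w\Big).$$
Apply Cauchy–Schwarz and Lemma A.2, with a union bound over the blocks, the cover and $\eta\in\{2^{-i}:0\le i\le\lceil\log_2KH\rceil\}$.

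For (8), apply (4) on the cover with $\eta=1/8$, using $\operatorname{Var}(f^2)\le4\operatorname{Var}(f)$ for $f$ with values in $[0,1]$. Passing from the cover to $\mathcal V$ changes $W(f)$, the left side of (8) and the norm in Lemma A.2 by $O(1)$ each.

For (9), the cost remaining from $S_{k',m}$ lies in $[0,1]$ and has conditional mean at least $v_m^\star(S_{k',m})$. The special case of (4) applies.

**Induction.** On the good event, fix an episode $k$ and suppose its iterations $1,\dots,m-1$ are accurate. Let $m\in I_j$ and $f=V_{m-1}$. By Proposition C.1, or by definition when $m=1$, we have $f\in\mathcal V$ and $f\le v_{m-1}^\star$. We claim that in block $I_j$,
$$W(f)\lesssim C_k+\bar D.\tag{10}$$

If $L_j=1$, the next states in the block are the $S_{k',m-1}$. Then (8) gives
$$W(f)\le\sum_tPf^2(s_t,a_t)\le\sum_{k'<k}v_{m-1}^\star(S_{k',m-1})+\tfrac12W(f)+O(\bar D),$$
and (10) follows from (9).

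If $L_j>1$, Proposition C.1(c) gives $f(s_t)-Pf(s_t,a_t)\le c_t+4/L_j$. Since $x^2-y^2\le2x(x-y)$, the $t$-th term of $W(f)$ is at most
$$Pf^2(s_t,a_t)-f(s_t)^2+2c_t+8f(s_t)/L_j.$$
Sum over $t$ and use (8). Within each episode the differences $f(s_t')^2-f(s_t)^2$ telescope, so
$$\tfrac12W(f)\le O(\bar D)+2C_k+\sum_{k'<k}\Big(f(S_{k',m_{j-1}})+\frac8{L_j}\sum_{m'\in I_j}f(S_{k',m'})\Big).$$
By (2), $f\le2(v_{m'}^\star+1/K)$ for every $m'\in I_j\cup\{m_{j-1}\}$. Applying (9) at each of these times proves (10).

By (7) and (10), the error of iteration $m$ is at most
$$O(\log\kappa)\,\sqrt{D(C_k+D)}\;\|\phi\|_{\Lambda^{-1}}.$$
This is at most $b_m$ once $\kappa$ is a sufficiently large absolute constant. Iteration $m$ is therefore accurate, which completes the induction. ∎
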